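\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\tO}{\widetilde O}
\newcommand{\CMN}{\texttt{CMN}}
\newcommand{\step}[1]{\medskip\noindent\underline{\emph{#1}}}

\title{Extreme Observation Bias Beats Random Sampling:\\ Minimax Matrix Completion inside Filter Bubbles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study matrix completion when the observation pattern and the outcomes depend on the same latent factors, and ask how much the resulting bias can improve prediction. With $k$ noisy ratings per user, no method has entry-wise error below order $k^{-1/2}$ under uniform sampling, or under the linear bias of Jedra, Mann, Park and Shah. We show that a far stronger bias removes this barrier. In a \emph{filter bubble}, users only rate items within a vanishing latent radius $r$, so almost every entry has zero propensity. For $n$ users, $n$ items and latent dimension $d$, our polynomial-time algorithm predicts \emph{every} entry to accuracy $\tO(n^{-1/\max(8,d+3)})$ from polylogarithmically many ratings per user, when $r$ is at its best value. Uniform sampling needs polynomially many. We also determine the minimax rate as a function of the radius and the number $N$ of ratings, up to logarithms. For $d\ge4$ it is discontinuous: as $r$ falls past $N^{-1/(d+3)}$, the error jumps from polynomially small to constant, even if all latent factors are revealed.
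\end{abstract}

\section{Introduction}

In matrix completion we estimate an $n\times n$ matrix $X=(x_{ij})$ from noisy observations of a few entries. We think of rows as users, columns as items, and observations as ratings. The mask $A=(a_{ij})$ records which entries were rated. A user supplies about $k$ ratings, and in applications $k$ is much smaller than $n$.

\paragraph{The MCAR framework.} When entries are missing completely at random (MCAR), a well-conditioned incoherent matrix of bounded rank can be estimated with entry-wise error of order $k^{-1/2}$, up to logarithms \cite{CCF20}. More users do not improve this rate, because all that is known about a particular user comes from her own $k$ ratings.

\paragraph{The MNAR framework.} In practice entries are missing not at random (MNAR): the tastes that determine a rating also determine whether the item is seen. Jedra, Mann, Park and Shah \cite{JMPS23} proposed to treat this confounding as a resource. Their propensities are proportional to $1+u_i^\top v_j$, for latent unit vectors $u_i,v_j\in\RR^d$. Their Mask Nearest Neighbor algorithm (\texttt{MNN}) finds similar users from the mask and pools their ratings. Its error is $\tO((nk)^{-1/(2d)})$ when $k$ exceeds $n^{3/4}$ by a power of $n$.

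\paragraph{The question of interest.} That guarantee does not show that bias is an advantage. Indeed, the barrier $k^{-1/2}$ holds under their mask too (Proposition~\ref{prop:lower}). We therefore ask:
\begin{center}
\emph{Can biased observations be worth far more than the same number of random ones, and how much bias is too much?}
\end{center}

\subsection{Prior work}

\paragraph{Correcting or using the bias.} Many MNAR methods aim to remain accurate despite the mask \cite{MC19,BC22,ADSS23,SPD24}. Besides \cite{JMPS23}, the closest work that extracts information from the mask is \cite{CNXZ26}. It fits coupled low-rank models to the mask and the ratings, requires positive propensities, and has a root mean squared guarantee of order $k^{-1/2}$ at best. Transfer between networks with shared latent factors is studied in \cite{JMMS24}.

\paragraph{Completion from local observations.} Covariance kernels can be completed from a band of fixed width around the diagonal, when the index is observed \cite{DP19,WP22}. Entry-specific bounds for arbitrary masks are known for additive and rank-one matrices \cite{CXY24}. Rank-one sign matrices with local sampling are treated in \cite{CKST16}, which points to general matrix completion with locality as a further problem. Here the band shrinks, the index is latent, and the observed local blocks are nearly singular. To our knowledge, no minimax rate was known in this setting.

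\paragraph{Borrowed techniques.} We follow the two-stage plan of \cite{JMPS23} and iterate their imputation formula. Averaging matrix products along reflected unpredictable paths is due to Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMM18}, who treat compact groups on a known grid. Such paths were introduced in \cite{BPP98}, and ours adapt those of \cite{HM98}. We also use path counts \cite{BCSY22}, shortest-path distances \cite{TSL00}, maximal-volume submatrices \cite{GT01}, randomly truncated series \cite{RG15} and moment-matching priors \cite{LNS99}. See \cite{HJM26} for recent work on recovering latent distances.

\subsection{Contributions}

We keep the latent factors and the outcome class of \cite{JMPS23}, and replace their mask by a bubble of radius $r$. Write $N=nk$.
\begin{itemize}
\item[(a)] \emph{An efficient method without positivity.} Chained Mask Neighbors (\CMN) runs in polynomial time and has entry-wise error
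\begin{equation}\label{eq:rate}
\tO(\mathcal E),\qquad \mathcal E=\frac r{\sqrt k}+h+\frac1{\sqrt{Nr^6}},\qquad h=\min\big\{(Nr^2)^{-\frac1{d+1}},\,(kr^2)^{-\frac12}\big\},
\end{equation}
once $k$, $1/r$ and $Nr^{\max(6,d+3)}$ are at least polylogarithmic (Theorem~\ref{thm:upper}).
\item[(b)] \emph{Matching lower bounds.} Up to logarithms, $\mathcal E$ is the minimax rate for bubbles with a smooth edge, and for all bubbles when $k$ is polylogarithmic (Corollary~\ref{cor:rate}).
\item[(c)] \emph{A discontinuous transition.} If $Nr^{d+3}\le n^{-c}$ for some $c>0$, consistent estimation is impossible (Theorem~\ref{thm:cliff}). For $d\ge4$ this happens while $\mathcal E$ is still polynomially small.
\item[(d)] \emph{An exponential saving in ratings per user.} At the best radius, $\mathrm{polylog}(n)$ ratings per user give an accuracy that needs $n^{\Omega(1)}$ ratings per user under MCAR or the mask of \cite{JMPS23} (Corollary~\ref{cor:sparse}).
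\end{itemize}

\subsection{Notation}

Fix $d\ge2$ and put $D=d-1$, $d_*=\max(6,d+3)$ and $\lambda=\lceil\log_2n\rceil$. The unit sphere $\cS\subset\RR^d$ carries the geodesic distance $\delta$ and the uniform probability measure. The $p$-th coordinate of $u$ is $u^{(p)}$. Matrix norms are operator norms, and norms of functions are $L^2$ norms unless marked otherwise.

Constants in $\lesssim$ and $O(\cdot)$ depend only on the fixed model parameters. The notation $\tO$ also hides a power of $\lambda$ that depends only on $d$. We assume $n$ is large. ``W.h.p.'' means with probability at least $1-e^{-c\lambda^2}$, so we take union bounds over polynomially many events without comment.

\section{Model Description}

\subsection{The filter bubble model}

\paragraph{Latent factor model.} The unobserved factors $u_1,\dots,u_n,v_1,\dots,v_n$ are independent and uniform on $\cS$.

\paragraph{Outcomes.} As in \cite{JMPS23}, $x_{ij}=\theta(u_i)^\top\phi(v_j)$ for unknown $L$-Lipschitz maps $\theta,\phi:\cS\to[-B,B]^d$. Both are non-degenerate in the sense of that paper. That is, with $\tilde\theta=\theta/\|\theta\|$,
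\[
\|\theta(u)\|\ge m,\qquad \|\tilde\theta(u)-\tilde\theta(u')\|\ge\kappa\|u-u'\|,
\]
and likewise for $\phi$. We fix $B,L>1$ and $m,\kappa\in(0,1)$, and call this class of pairs $\mathcal F$.

\paragraph{Observation model.} A \emph{profile} is a non-increasing function $K:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Given the latent factors, pair $(i,j)$ is rated $a_{ij}\sim\mathrm{Poisson}(p_{ij})$ times, independently, where
\[
p_{ij}=\rho\,K\big(\delta(u_i,v_j)/r\big),\qquad 0<\rho\le1,\quad 0<r\le\lambda^{-2}.
\]
Each rating is $x_{ij}$ plus i.i.d.\ noise of mean zero and fixed variance $\sigma^2>0$. We set $k=n\rho r^D$ and $N=nk$. These are the orders of the number of ratings per user and in total.

\paragraph{Objective.} The estimator knows $d,\rho,r$ and $K$. The minimax risk, under Gaussian noise, is
\[
\cR=\inf_{\widehat X}\ \sup_{(\theta,\phi)\in\mathcal F}\ \EE\max_{i,j}|\hat x_{ij}-x_{ij}|.
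\]

\subsection{Why this model?}

\paragraph{Retrieval by affinity.} Take $K=\mathbf 1_{[0,1]}$. The platform then retrieves the items whose affinity $u_i^\top v_j$ passes a threshold and shows a random selection of them. Other profiles let exposure fade at the edge. A small bubble says precisely who a user is, but says little about how she would rate the rest of the catalogue. The radius trades one effect against the other.

\paragraph{Poisson and Bernoulli masks.} Poisson counts can be split into exactly independent subsamples. For $K=\mathbf 1_{[0,1]}$ and Gaussian noise of known variance, our upper bound also covers $a_{ij}\sim\mathrm{Ber}(p_{ij})$, as follows. Thin so that $\rho\le1/2$. Give each observed pair a count drawn from $\mathrm{Poisson}(-\log(1-\rho))$ conditioned to be positive. W.h.p.\ all counts are at most $\lambda$. From a rating $y$, the variables $y+g_p-\bar g$, with $g_1,\dots,g_\lambda$ i.i.d.\ $\mathcal N(0,\lambda\sigma^2)$, are independent ratings of variance $\lambda\sigma^2$. The noise variance enters only Proposition~\ref{prop:anchors}(i), where this factor $\lambda$ is absorbed by $\tO$.

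\section{Chained Mask Neighbors (CMN)}

We split the ratings into two halves by fair coins. The first stage recovers the latent geometry from the counts $a'_{ij}$ of the first half. The second stage uses the other half to carry information from a user to a distant item through a chain of overlapping bubbles.

\subsection{Distance Estimation, Charting}

Let $\mu=\EE K(\delta(u_1,v_1)/r)\asymp r^D$. Let $\mathsf P$ be the Markov operator on $L^2(\cS)$ with kernel $\tau(x,y)=K(\delta(x,y)/r)/\mu$. Define $F$ by
\[
F(\delta(x,x'))=\sqrt\mu\,\big\|\mathsf P^{\lambda-1}\big(\tau(x,\cdot)-\tau(x',\cdot)\big)\big\|,
\]
and let $c_*=F'(0+)$. The numbers $\mu$ and $c_*$ do not depend on the data and are inputs to the algorithm. Put
\[
n'=\lfloor n/\lambda^4\rfloor,\qquad k'=n'\rho\mu/2,\qquad s=r\lambda^{-d-11},\qquad \varepsilon=r\lambda^{d+3}/\sqrt k.
\]

\emph{Distance estimation.} For users $i\ne i'$, let $V_0=\{i,i'\}$, $w_0(i)=1$ and $w_0(i')=-1$. Fix further disjoint sets $V_1,\dots,V_\lambda$ of size $n'$, made alternately of items and users. Writing $a'_{bc}$ for the count between $b$ and $c$, compute
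\[
w_t(c)=\frac1{k'}\sum_{b\in V_{t-1}}a'_{bc}\,w_{t-1}(b)\quad(c\in V_t),\qquad S=\sqrt{\mu n'}\,\|w_\lambda\|.
\]
Repeat this $\lambda^2$ times with disjoint layers, and let $\tilde\delta_{ii'}$ be the median of $S/c_*$. Join $i$ and $i'$ by an edge of length $\tilde\delta_{ii'}+\varepsilon$ if $\tilde\delta_{ii'}\le s/2$. Let $\hat\delta$ be the shortest-path distance in this graph. Treat items in the same way.

\medskip
\emph{Charting.} Choose users $b_1,\dots,b_d$ with $|\cos\hat\delta_{b_pb_q}|\le\lambda^{-6}$ for $p\neq q$. Call a triple of users $(a,b,c)$ \emph{aligned} if $t=\hat\delta_{ab}\in[r/2,1]$ and $|\hat\delta_{bc}-t|+|\hat\delta_{ac}-2t|\le\lambda^{-6}t$. By linear programming, find vectors $\check u_a\in\RR^d$ with
\begin{equation}\label{eq:lp}
|\check u_a^{(p)}-\cos\hat\delta_{ab_p}|\le\lambda^{-2},\qquad \|\check u_a+\check u_c-2\cos(t)\,\check u_b\|_\infty\le\lambda^{-2}t
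\end{equation}
for all $a,p$ and all aligned triples. With $\Pi(x)=x/\|x\|$, set $\hat u_a=\Pi(\check u_a)$ and $\hat v_j=\Pi(\sum_ia'_{ij}\hat u_i)$.

\subsection{Outcome Prediction}

Fix a target $(i,j)$. The following steps are run separately for each target.

\medskip
\emph{Neighbors and cells.} Let $\cU_i=\{a:\hat\delta_{ia}\le h+2\varepsilon\}$, and define the item set $\cV_j$ likewise. Fix a maximal $r/\sqrt\lambda$-separated subset of $\cS$, whose points we call centers. The \emph{user cell} of a center contains the users whose $\hat u_a$ is within $r/\sqrt\lambda$ of it. Item cells are defined in the same way.

\medskip
\emph{Sites and links.} Let $\iota:\RR\times\RR^{d-2}\to\cS$ be an inverse stereographic projection with $\iota(-\ell,0)=\hat u_i$ and $\iota(\ell,0)=\hat v_j$, where $0\le\ell\le1$. Let $r_1=r/100$, and let $T\ge1$ be the least power of two with $\ell/T\le r_1$. A \emph{site} is a pair
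\[
z=(t,y)\in\{0,\dots,2T\}\times\{0,\dots,2\lambda T\}^{d-2},\qquad\text{located at }\ \iota\Big(\frac{\ell(t-T)}T,\ \frac{r_1y}{2\lambda d}\Big).
\]
A \emph{link} goes from $(t-1,y)$ to $(t,y')$ whenever $\|y-y'\|_\infty\le2\lambda$. A cell is \emph{near} a site if its center is within $r_1$ of the site's location.

\medskip
\emph{Denoising.} For a user set $U$ and an item set $V$, let $\theta_U$ and $\phi_V$ be the averages of $\theta$ and $\phi$ over them. A \emph{block average} for $U\times V$ takes a subsample of the ratings, thinned from rate $\rho$ to rate $\rho'$. It sums those in $U\times V$ and divides by $\rho'|U||V|$. We show in Appendix~\ref{app:anchors} that each pair lies in at most $\Lambda=\tO(1)$ of the block averages that might be requested below. We take $\rho'=\rho/(2\Lambda)$ and reserve an independent subsample for each of them in advance.

\medskip
\emph{Anchors.} At each site $z$, estimate $\theta_U^\top\phi_V$ for all near cells by a median of $\lambda^2$ block averages. Select the $d$ user cells and $d$ item cells whose $d\times d$ matrix of estimates $\widetilde H_z$ has the largest absolute determinant. Let $\Theta_z$ and $\Phi_z$ have the selected $\theta_U^\top$ and $\phi_V^\top$ as rows, and put $H_{zz'}=\Theta_z\Phi_{z'}^\top$. Since $\Phi_z^\top H_{zz}^{-1}\Theta_z=I$, every path $z_0,\dots,z_{2T}$ of links from $(0,0)$ to $(2T,0)$ satisfies
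\begin{equation}\label{eq:chain}
\theta_{\cU_i}^\top\phi_{\cV_j}=\big(\theta_{\cU_i}^\top\Phi_{z_0}^\top\big)\ \prod_{t=1}^{2T}\big(H_{z_{t-1}z_{t-1}}^{-1}H_{z_{t-1}z_t}\big)\ \big(H_{z_{2T}z_{2T}}^{-1}\Theta_{z_{2T}}\phi_{\cV_j}\big).
\end{equation}

\emph{Unbiased imputation.} The bias of a plug-in inverse would accumulate along the chain. We instead estimate a factor $H_{zz}^{-1}G$ by
\begin{equation}\label{eq:solve}
\widetilde H_z^{-1}\sum_{q=0}^{Q}2^q\,R_1\cdots R_q\,\widehat G,\qquad R_p=(\widetilde H_z-\widehat H_p)\widetilde H_z^{-1},\qquad \PP(Q\ge q)=2^{-q}.
\end{equation}
Here $\widehat G,\widehat H_1,\widehat H_2,\dots$ are fresh matrices of block averages for $G$ and $H_{zz}$, and $Q$ is independent of them. We apply \eqref{eq:solve} once for each link $e$, obtaining $\widehat W_e$, and once for the last factor of \eqref{eq:chain}. The first factor is estimated directly by block averages.

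The algorithm gives up if some $Q$ exceeds $\lambda^2$. We analyze the version that has unlimited fresh samples and never gives up. The two agree w.h.p.

\medskip
\emph{Averaging over paths.} For each dyadic block $\cB$ of $[T]$, let $\omega_\cB$ be independent and uniform on $\{0,\frac1T,\dots,\frac{T-1}T\}^{d-2}$. Define a random path $\gamma=((t,y_t))_{t=0}^{2T}$ by
\begin{equation}\label{eq:path}
Y_t=\sum_\cB|\cB\cap[t]|\,\omega_\cB,\qquad y_t=y_{2T-t}=\lfloor Y_t\rfloor\qquad(0\le t\le T).
\end{equation}
There are at most $2\lambda$ dyadic scales, so each step is a link. Let $\bar x$ be the exact average, over the law of $\gamma$, of the estimated right side of \eqref{eq:chain}. The output $\hat x_{ij}$ is the median of $\lambda^2$ independent copies of $\bar x$, all using the same anchors.

\section{Prediction Guarantee of CMN}

The analysis has three parts: the first stage recovers the geometry, the anchors are as well conditioned as a bubble allows, and errors average out over paths. Throughout this section we assume
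\begin{equation}\label{eq:cond}
k\ge\lambda^\alpha,\qquad Nr^{d_*}\ge\lambda^\alpha,
\end{equation}
where $\alpha=\alpha(d)$ is sufficiently large. The powers hidden in $\tO$ do not depend on $\alpha$.

\subsection{Distances and the chart}

\begin{proposition}\label{prop:dist}
W.h.p., $|\hat\delta_{ab}-\delta(u_a,u_b)|\le\lambda^{-9}\delta(u_a,u_b)+2\varepsilon$ for all users $a,b$. The same holds for items.
\end{proposition}

For distant users this error can be much larger than $r$. The chart is still accurate below the scale $r$, up to a harmless deformation of the sphere.

\begin{proposition}\label{prop:chart}
W.h.p., the charting step succeeds, and there is a bijection $\Psi:\cS\to\cS$ such that $\Psi$ and $\Psi^{-1}$ are $2$-Lipschitz and
\[
\max_i\delta(\hat u_i,\Psi(u_i))+\max_j\delta(\hat v_j,\Psi(v_j))\lesssim r/\lambda.
\]
\end{proposition}

The proofs are in Appendices~\ref{app:dist} and~\ref{app:chart}.

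\subsection{Denoising and anchors}

\begin{proposition}\label{prop:anchors}
There are $\sigma_0=\tO((Nr^D)^{-1/2})$ and $\sigma_1=\tO(rh)$, with $\sigma_0\le\sigma_1\le r^2$, for which the following hold w.h.p.
\begin{itemize}
\item[(i)] Given the latent factors and the first stage, each block average is unbiased for $\theta_U^\top\phi_V$. Its standard deviation is at most $\sigma_0$ for two cells, and at most $\sigma_1$ when one side is $\cU_i$ or $\cV_j$.
\item[(ii)] At every site, $\|\widetilde H_z-H_{zz}\|\lesssim\sigma_0$ and $\|\Theta_z^{-1}\|+\|\Phi_z^{-1}\|\lesssim1/r$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:anchors}. The noise relative to the smallest singular value of $H_{zz}$ is thus of order at most
\[
\eta=\sigma_0/r^2=\tO\big((Nr^{d+3})^{-1/2}\big),
\]
which is $o(1)$ by \eqref{eq:cond}.

\subsection{The chained estimate}

\begin{proposition}\label{prop:chain}
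Condition on the latent factors, the first stage and the anchor step, and suppose that the conclusions above hold. Then $\bar x$ can be computed in polynomial time, and
\[
\EE\big(\bar x-\theta_{\cU_i}^\top\phi_{\cV_j}\big)^2=\tO\big(h^2+(Nr^6)^{-1}\big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:chain}.

\subsection{Main prediction error guarantee}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:cond}. For every profile $K$ and every $(\theta,\phi)\in\mathcal F$, \CMN{} runs in time polynomial in $n$ and, w.h.p.,
\[
\max_{i,j}|\hat x_{ij}-x_{ij}|=\tO(\mathcal E).
\]
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:upper}.} Fix $(i,j)$. By Proposition~\ref{prop:dist}, the members of $\cU_i$ and $\cV_j$ lie within $O(h+\varepsilon)$ of $u_i$ and $v_j$. Since $\theta$ and $\phi$ are bounded and Lipschitz,
\[
|\theta_{\cU_i}^\top\phi_{\cV_j}-x_{ij}|\lesssim h+\varepsilon=\tO(h+r/\sqrt k).
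\]
By Proposition~\ref{prop:chain} and Chebyshev's inequality, each copy of $\bar x$ is within $\tO(h+(Nr^6)^{-1/2})$ of $\theta_{\cU_i}^\top\phi_{\cV_j}$ with conditional probability at least $3/4$. By Hoeffding's inequality, so is their median w.h.p. A union bound over the targets finishes the proof. \qed

\section{Comparison with lower bounds and with random sampling}

\paragraph{The three terms are necessary.} The first term of \eqref{eq:rate} is the cost of locating a user. The second is the cost of learning her neighborhood's preferences through a window of width $r$. The third is the cost of carrying them across the sphere.

\begin{proposition}\label{prop:lower}
Let $k\ge1$.
\begin{itemize}
\item[(i)] For every profile, $\cR\gtrsim r/k$. If $\sqrt K$ is Lipschitz with a fixed constant, then $\cR\gtrsim r/\sqrt k$.
\item[(ii)] For every profile, $\cR\gtrsim\min\{1,\ h+(Nr^6)^{-1/2}\}$.
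\item[(iii)] If the propensities are instead $p_{ij}=k/n$ or $p_{ij}=(k/n)(1+u_i^\top v_j)$, then $\cR\gtrsim k^{-1/2}$.
\end{itemize}
\end{proposition}

\paragraph{Too much bias.} For $d\ge4$, condition \eqref{eq:cond} fails while $\mathcal E$ is still small: at $Nr^{d+3}=\lambda^\alpha$ we have $\mathcal E\lesssim\sqrt r$. The next result shows that the problem itself breaks down there.

\begin{theorem}\label{thm:cliff}
For every $c>0$ there is $c'>0$ with the following property. If $k\ge\lambda^2$ and $Nr^{d+3}\le n^{-c}$, then $\cR\ge c'$ for every profile and all large $n$. This remains true if the latent factors are revealed and the loss is the root mean squared error.
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:cliff}. Clipping the output of \CMN{} to $[-dB^2,dB^2]$ turns Theorem~\ref{thm:upper} into a bound in expectation. Together, the three results give the following.

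\begin{corollary}\label{cor:rate}
Let $k\ge\lambda^\alpha$. Suppose that $\sqrt K$ is Lipschitz, or that $k$ is polylogarithmic in $n$. If $Nr^{d_*}\ge\lambda^\alpha$, then $\cR$ equals $\mathcal E$ up to polylogarithmic factors. If $Nr^{d_*}\le n^{-c}$ for a fixed $c>0$, then $\cR$ is of constant order.
\end{corollary}

\paragraph{Comparison with random sampling.} Under \eqref{eq:cond} we have $h\le r$. For polylogarithmic $k$ the rate therefore simplifies.

\begin{corollary}\label{cor:sparse}
Let $k=\lambda^\alpha$ and $r=n^{-\beta}$, where $0<\beta<1/(d-1)$. For every profile,
\[
\cR=\begin{cases}n^{-\min\{\beta,\ (1-6\beta)/2\}+o(1)}&\text{if }\beta\le1/d_*,\\ \Theta(1)&\text{if }\beta>1/d_*.\end{cases}
\]
The best exponent is attained at $\beta_*=1/\max(8,d+3)$, where \CMN{} has error $\tO(n^{-\beta_*})$.
\end{corollary}

By Proposition~\ref{prop:lower}(iii), this accuracy requires $k\ge n^{2\beta_*-o(1)}$ under MCAR and under the linear mask. In terms of the total number of ratings, it is $\tO(N^{-\beta_*})$. For $d\ge4$, this exponent is at least the exponent $1/(2d)$ that \texttt{MNN} attains under its own mask with more than $n^{3/4}$ ratings per user.

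\section{Conclusion}

Observation bias can make a few ratings per user as useful as polynomially many random ones, even for predicting entries that could never have been observed. The benefit peaks at a specific bubble radius. For $d\ge5$ and sparse ratings, that radius lies at the threshold beyond which consistent prediction is impossible.

Our upper bound uses a known profile that is constant on the core of the bubble, and extending it to profiles without a flat core is open. So are the exact first term for hard-edged bubbles with polynomial $k$, and the behavior inside the window $Nr^{d+3}=n^{o(1)}$. We have not optimized the logarithms or the running time, and we make no empirical claim.

\appendix

\section{Proof of Proposition~\ref{prop:dist}}\label{app:dist}

Since $nr^D\ge k\ge\lambda^\alpha$, we have $r\ge1/n$ and $\varepsilon\le\lambda^{-10}s$. By Chernoff's bound over a net, w.h.p.\ every cap of radius $t\in[\lambda^{-10}s,\pi]$ contains $\asymp nt^D$ users and $\asymp nt^D$ items. We call this property \emph{coverage}.

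\step{Step 1. (The statistic $S$ estimates $F$).} Condition on $u_i$ and $u_{i'}$. Write $x_c$ for the latent factor of node $c$, and put
\[
g_t=\sum_{c\in V_t}w_t(c)\tau(x_c,\cdot),\qquad b_t=\EE\|w_t\|^2,\qquad G_t=\mu\,\EE\|g_t\|^2.
\]
Given the earlier layers, the pairs $(x_c,w_t(c))$, $c\in V_t$, are i.i.d. Given also $x_c$, the variable $w_t(c)$ has mean $g_{t-1}(x_c)/n'$ and variance $(k'n')^{-1}\sum_bw_{t-1}(b)^2\tau(x_b,x_c)$. Hence $g_t-\mathsf Pg_{t-1}$ is a martingale difference. Using $\mu\|\tau(x,\cdot)\|^2\le1$ and $\|\mathsf P\|\le1$, we get
\[
b_t=\frac{G_{t-1}}{\mu n'}+\frac{b_{t-1}}{k'},\qquad \mu\,\EE\|g_t-\mathsf Pg_{t-1}\|^2\le b_t,\qquad G_t\le G_{t-1}+b_t.
\]
Here $b_0=2$, $G_0\le2$ and $\mu n'\ge k'\ge5\lambda$. By induction, $b_t\le5/k'$ and $G_t\le3$ for $1\le t\le\lambda$. Then $b_t\le3/(\mu n')+b_{t-1}/2$, so $b_{\lambda-1}\le10/(\mu n')$.

We now turn $S$ into $F(\delta(u_i,u_{i'}))$ by three replacements.
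\begin{itemize}
\item Replace $w_\lambda(c)$ by $g_{\lambda-1}(x_c)/n'$. The mean squared change is at most $\mu n'b_{\lambda-1}/k'\le10/k'$.
\item Replace the empirical norm of $g=g_{\lambda-1}$ on $V_\lambda$ by $\|g\|$. The empirical mean of $g^2$ has conditional variance at most $\|g\|_\infty^2\|g\|^2/n'$. So the expected absolute change is at most
\[
\sqrt{\mu/n'}\,\EE\|g\|_\infty\le\EE\|w_{\lambda-1}\|_1/\sqrt{\mu n'}\le2/\sqrt{k'},
\]
because $\EE\|w_t\|_1$ is non-increasing.
\item Replace $g_{\lambda-1}$ by $\mathsf P^{\lambda-1}g_0$. By orthogonality of martingale differences, the mean squared change is at most $5\lambda/k'$.
\end{itemize}
Thus $\EE|S-F|\lesssim\sqrt{\lambda/k'}$. The repetitions are conditionally independent, so w.h.p.\ their median is within $O(\sqrt{\lambda/k'})$ of $F$.

\step{Step 2. (The shape of $F$).} A non-increasing radial kernel is a mixture of indicators of caps. The intersection of two caps shrinks in measure as their centers separate. Hence the kernel $\tau_{2\lambda}$ of $\mathsf P^{2\lambda}$ is non-increasing in the distance, and $F(t)^2=2\mu(\tau_{2\lambda}(0)-\tau_{2\lambda}(t))$ is non-decreasing.

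Fix $x$, and let $\mathsf R_t$ act on functions by the rotation of angle $t$ in a plane containing $x$. It commutes with $\mathsf P$. The mixture representation gives $\int|\tau(x',y)-\tau(x'',y)|\,dy\lesssim\delta(x',x'')/r$, so Schur's test gives $\|(\mathsf R_t-I)\mathsf P\|\lesssim t/r$. For $f=\sqrt\mu\,\mathsf P^{\lambda-1}\tau(x,\cdot)$, it follows that
\[
F(t)=\|(\mathsf R_t-I)f\|,\qquad\|(\mathsf R_t-I)^2f\|\lesssim(t/r)^2.
\]
Decompose $f=\sum_{q\in\mathbb Z}f_q$ with $\mathsf R_tf_q=e^{\mathrm iqt}f_q$. Letting $t\to0$ gives $\sum q^4\|f_q\|^2\lesssim r^{-4}$. Since $|e^{\mathrm iqt}-1-\mathrm iqt|\le q^2t^2/2$, we obtain $c_*^2=\sum q^2\|f_q\|^2$ and
\[
c_*t-O(t^2/r^2)\le F(t)\le c_*t.
\]
The function $f$ has integral $\sqrt\mu$ and vanishes beyond distance $2\lambda r$ from $x$. Therefore $F(4\lambda r)=\sqrt2\|f\|\gtrsim\lambda^{-D/2}$, and so $c_*\gtrsim\lambda^{-1-D/2}/r$. By the choice of $s$ and monotonicity, $(1-\lambda^{-10})\min(t,s)\le F(t)/c_*\le t$. With Step 1 and $\delta=\delta(u_i,u_{i'})$, w.h.p.
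\[
(1-\lambda^{-10})\min(\delta,s)-\varepsilon\le\tilde\delta_{ii'}\le\delta+\varepsilon.
\]

\step{Step 3. (Shortest paths).} An edge has $\delta<s$ and length at least $(1-\lambda^{-10})\delta$. By the triangle inequality, $\hat\delta\ge(1-\lambda^{-10})\delta$ for all pairs.

Conversely, a pair with $\delta\le s/3$ is an edge of length at most $\delta+2\varepsilon$. For a more distant pair, cut the geodesic into pieces with lengths in $[s/8,s/4]$. By coverage, move each cut point to a user within $\lambda^{-10}s$. The resulting path has length at most $(1+32\lambda^{-10})\delta$. \qed

\section{Proof of Proposition~\ref{prop:chart}}\label{app:chart}

Write $\delta_{ab}=\delta(u_a,u_b)$.

\step{Step 1. (Feasibility).} The users $b_p$ exist by coverage and Proposition~\ref{prop:dist}. Their factors are within $O(\lambda^{-6})$ of an orthonormal basis. After an orthogonal change of coordinates, which we absorb into $\Psi$, this is the standard basis. So the true factors satisfy the first constraint in \eqref{eq:lp}. Next,
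\[
\|u_a+u_c-2\cos(t)u_b\|^2=2+4\cos^2t+2\cos\delta_{ac}-4\cos t\,(\cos\delta_{ab}+\cos\delta_{bc}).
\]
As a function of $(\delta_{ab},\delta_{bc},\delta_{ac})$, this vanishes at $(t,t,2t)$ and has gradient $O(t)$ nearby. For an aligned triple the distances are within $O(\lambda^{-6}t)$ of that point. The norm is thus $O(\lambda^{-3}t)$, and the second constraint holds too.

\step{Step 2. (The error varies slowly).} Let $\zeta_a=\check u_a-u_a$ for any feasible solution, so that $\|\zeta_a\|\lesssim\lambda^{-2}$. We use the classical doubling argument for functions with small second differences.

Suppose $r\le\delta_{ab}\le1/2$. Extend the geodesic from $u_a$ through $u_b$ to twice its length, and take a user $c$ within $\lambda^{-10}r$ of its end. Then $(a,b,c)$ is aligned. Subtracting the constraints for $\check u$ and $u$, and using $1-\cos t\le t^2$, gives $\|\zeta_a+\zeta_c-2\zeta_b\|\lesssim\lambda^{-2}\delta_{ab}$. Hence
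\[
\frac{\|\zeta_a-\zeta_b\|}{\delta_{ab}}\le(1+\lambda^{-9})\frac{\|\zeta_a-\zeta_c\|}{\delta_{ac}}+O(\lambda^{-2}).
\]
After $O(\lambda)$ doublings the distance exceeds $1/2$, and there the ratio is $O(\lambda^{-2})$. So the ratio is $O(1/\lambda)$ whenever $\delta_{ab}\ge r$. Closer pairs can be compared through a third user at distance about $3r$. For some constant $C$ and all $a,b$, we conclude that
\[
\|\zeta_a-\zeta_b\|\le C(\delta_{ab}+r)/\lambda.
\]

\step{Step 3. (The map $\Psi$).} Define $\zeta^{(p)}(x)=\min_a\{\zeta_a^{(p)}+C\delta(x,u_a)/\lambda\}$. This map has size and Lipschitz constant $O(1/\lambda)$, and $\|\zeta(u_a)-\zeta_a\|\lesssim r/\lambda$. Let $\Psi(x)=\Pi(x+\zeta(x))$. Since $\Pi$ is smooth near $\cS$, the map $\Psi-\mathrm{id}$ is $O(1/\lambda)$-Lipschitz. So $\Psi$ changes distances by a factor of at most $2$ in either direction. It is onto, because every continuous injection of $\cS$ into itself is onto by invariance of domain. This proves the claim for users.

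Given $v_j$, the tangential part of $a'_{ij}(u_i-v_j)$ has mean zero by symmetry. By Bernstein's inequality, w.h.p.\ $\sum_ia'_{ij}\asymp k$ and the $a'_{ij}$-weighted mean of the $u_i$ is $v_j+O(r^2+r\lambda/\sqrt k)=v_j+O(r/\lambda)$. These users lie within $2r$ of $v_j$, so each satisfies $\hat u_i=u_i+\Psi(v_j)-v_j+O(r/\lambda)$. Averaging proves the claim for items. \qed

\section{Proof of Proposition~\ref{prop:anchors}}\label{app:anchors}

\step{Step 1. (Block averages).} The definition of $h$ and condition \eqref{eq:cond} give
\begin{equation}\label{eq:h}
kr^2h^2\max(1,nh^D)=1,\qquad h/r\le(Nr^{d+3})^{-1/(d+1)}\le\lambda^{-\alpha/(d+1)}.
\end{equation}
The map $\iota$ is $2$-Lipschitz, so linked sites are within $4r_1$ of each other. The sets $\cU_i$ and $\cV_j$ have latent diameter $o(r)$. By Proposition~\ref{prop:chart}, every pair in a requested block therefore has $\delta(u_a,v_b)\le16r_1<r$, where $K=1$. So a block average has mean $\theta_U^\top\phi_V$ and variance $O(1/(\rho'|U||V|))$.

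Since $T\le2/r_1$, the sites come from a bounded region, on which $\iota$ is bi-Lipschitz. Either $T=1$ or $\ell/T>r_1/2$. Thus a cap of radius $r$ contains $\tO(1)$ sites. Each site has $\tO(1)$ links and near cells, and so gives rise to $\tO(1)$ possible requests. This proves $\Lambda=\tO(1)$.

By coverage and Proposition~\ref{prop:chart}, each cell has $\gtrsim nr^D\lambda^{-D/2}$ members. This gives $\sigma_0^2=\tO(1/(Nr^D))$.

The set $\cU_i$ contains $i$ and all users within $h/2$ of $u_i$. Hence w.h.p.\ $|\cU_i|\gtrsim\max(1,nh^D)/\lambda^2$: this follows from Chernoff's bound if $nh^D\ge\lambda^2$, and is trivial otherwise. The same holds for $\cV_j$. By \eqref{eq:h} we may take $\sigma_1=\tO(rh)\le r^2$. Since $\max(1,nh^D)\le nr^D$, we may also take $\sigma_0\le\sigma_1$. This proves (i). The medians in the anchor step are then within $O(\sigma_0)$ of their targets w.h.p.

\step{Step 2. (Good anchors exist).} For any $d$ cells near $z$, the vectors $\theta_U$ are bounded and within $O(r)$ of each other. Subtracting one row from the others shows that every $p\times p$ minor of their matrix $\Theta$ is $O(r^{p-1})$.

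As observed in \cite{JMPS23}, $\tilde\theta$ is a bijection of $\cS$ with Lipschitz inverse; this is again invariance of domain. Let $x_1$ be the preimage under $\Psi$ of the location of $z$. Complete $y_1=\tilde\theta(x_1)$ to an orthonormal basis $y_1,\dots,y_d$, and set
\[
x_p=\tilde\theta^{-1}\big(y_1\cos(cr)+y_p\sin(cr)\big),\qquad 2\le p\le d.
\]
For a small constant $c$, all $\Psi(x_p)$ are within $r_1/2$ of the site. The vectors $\theta(x_p)$ have determinant at least $m^d\sin^D(cr)$ in absolute value. Replace each by $\theta_U$, where $U$ is the cell with center closest to $\Psi(x_p)$. The rows move by $O(r/\sqrt\lambda)$, so the determinant moves by $O(r^D/\sqrt\lambda)$. Thus some choice has $|\det\Theta|\gtrsim r^D$. The same holds for $\Phi$.

\step{Step 3. (The selected anchors are good).} For any choice of cells, the Cauchy--Binet formula bounds the $p\times p$ minors of $H=\Theta\Phi^\top$ by $O(r^{2p-2})$. Expanding the determinant of the estimate $\widetilde H$,
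\[
|\det\widetilde H-\det H|\lesssim\sum_{p=0}^{d-1}r^{2p-2}\sigma_0^{d-p}\lesssim\eta\,r^{2D}.
\]
So the maximizer has $|\det\Theta_z\det\Phi_z|\gtrsim r^{2D}$. Each factor is $O(r^D)$, hence each is $\gtrsim r^D$. The cofactors are $O(r^{D-1})$, and Cramer's rule gives (ii). \qed

\section{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

For a random matrix $Z$, write $\|Z\|_{\rm rms}=(\EE\|Z\|^2)^{1/2}$. We identify a site with its location when taking distances. The matrix $\Theta_z^{-\top}$ maps the first row of $\Theta_z$ to a unit vector. So Proposition~\ref{prop:anchors}(ii) and the Lipschitz property give
\begin{equation}\label{eq:interp}
\|\Theta_z^{-\top}\theta(x)\|+\|\Phi_z^{-\top}\phi(x)\|\lesssim1+\delta(\Psi(x),z)/r\qquad(x\in\cS).
\end{equation}

\begin{lemma}\label{lem:solve}
Each use of \eqref{eq:solve} returns $H_{zz}^{-1}(G+E)$ with $\EE E=0$. For a link, $\|E\|_{\rm rms}\lesssim\sigma_0$. For the last factor, $\|E\|_{\rm rms}\lesssim\sigma_1$.
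\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:solve}.} Write $H=H_{zz}$ and $\widetilde H=\widetilde H_z$. Since $\eta=o(1)$, we have
\[
\|\widetilde H^{-1}\|\lesssim r^{-2},\qquad\|H\widetilde H^{-1}\|+\|\widetilde H^{-1}H\|\lesssim1,\qquad\|R_p\|_{\rm rms}\lesssim\eta.
\]
The matrix $H^{-1}G$ is $\Phi_z^{-\top}\Phi_{z'}^\top$ or $\Phi_z^{-\top}\phi_{\cV_j}$, which is bounded by \eqref{eq:interp}. As $\sigma_1\le r^2$, it follows that $\|\widetilde H^{-1}\widehat G\|_{\rm rms}\lesssim1$.

By independence, the mean of \eqref{eq:solve} is $\widetilde H^{-1}\sum_{q\ge0}(I-H\widetilde H^{-1})^qG=H^{-1}G$. Moreover,
\[
E=(\widehat G-G)-(\widetilde H-H)\widetilde H^{-1}\widehat G+H\widetilde H^{-1}\sum_{q=1}^Q2^qR_1\cdots R_{q-1}(\widetilde H-\widehat H_q)\widetilde H^{-1}\widehat G.
\]
In $\|\cdot\|_{\rm rms}$, the first term is $O(\sigma_0)$ or $O(\sigma_1)$, and the second is $O(\sigma_0)$. The third is at most $\sum_{q\ge1}2^q(C\eta)^{q-1}O(\sigma_0)=O(\sigma_0)$. \qed

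\begin{lemma}\label{lem:paths}
Let $(y_t)$ and $(y'_t)$ be independent copies of \eqref{eq:path}. For $0=t_0<t_1<\dots<t_q\le T$,
\[
\PP\big(y_{t_p}=y'_{t_p}\text{ for all }p\big)\le\prod_{p=1}^q\Big(\frac4{t_p-t_{p-1}}\Big)^{d-2}.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:paths}.} Choose a dyadic block $\cB_p\subset(t_{p-1},t_p]$ with $|\cB_p|\ge(t_p-t_{p-1})/4$. Condition on $y'$ and on the variables of all other blocks. Then reveal $\omega_{\cB_1},\omega_{\cB_2},\dots$ in order. At stage $p$, $Y_{t_p}$ is a known vector plus $|\cB_p|\,\omega_{\cB_p}$. Each coordinate falls in a given half-open unit interval with probability at most $1/|\cB_p|$, independently. \qed

\medskip
We now prove the proposition.

\step{Step 1. (An orthogonal expansion).} For a link $e$ from $z$ to $z'$, Lemma~\ref{lem:solve} gives
\[
\Phi_z^\top\widehat W_e\Phi_{z'}^{-\top}=I+\Xi_e,\qquad\Xi_e=\Theta_z^{-1}E_e\Phi_{z'}^{-\top}.
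\]
Let $\hat\theta^\top$ be the estimated first factor of \eqref{eq:chain} times $\Phi_{z_0}^{-\top}$. Let $\hat\phi$ be $\Phi_{z_{2T}}^\top$ times the estimated last factor. These estimate $\theta_{\cU_i}$ and $\phi_{\cV_j}$ with root mean squared error $O(\sigma_1/r)=O(r)$. They are independent of each other and of the $\Xi_e$.

The estimate along a path $\gamma$ is $\hat\theta^\top\prod_{e\in\gamma}(I+\Xi_e)\,\hat\phi$. Therefore
\begin{equation}\label{eq:expand}
\bar x=\hat\theta^\top\hat\phi+\sum_{\Gamma\ne\emptyset}\PP(\Gamma\subset\gamma)\ \hat\theta^\top\Xi_\Gamma\hat\phi,
\end{equation}
where $\Gamma$ runs over sets of links lying on a path and $\Xi_\Gamma$ is the ordered product. The first term has mean squared error $O(\sigma_1^2/r^2)=\tO(h^2)$. The terms of the sum are orthogonal, since the $\Xi_e$ are independent and centered. For an independent copy $\gamma'$ of $\gamma$, the second moment of the sum is thus
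\[
\Sigma=\EE_{\gamma,\gamma'}\sum_{\emptyset\ne\Gamma\subset\gamma\cap\gamma'}\EE\big(\hat\theta^\top\Xi_\Gamma\hat\phi\big)^2.
\]

\step{Step 2. (One term).} Suppose the first link of $\Gamma$ is step $t$ of the path and the last is step $t'$. Group the factors as
\[
\hat\theta^\top\Xi_\Gamma\hat\phi=(\hat\theta^\top\Theta^{-1})\,E\,(\Phi^{-\top}\Theta^{-1})\,E\cdots E\,(\Phi^{-\top}\hat\phi).
\]
Each inner bracket has norm $O(r^{-2})$. Each step of the path has length $O(r)$. So by \eqref{eq:interp} and the error bounds on $\hat\theta$ and $\hat\phi$, the outer brackets are $O(t)$ and $O(2T+1-t')$ in $\|\cdot\|_{\rm rms}$.

Give step $t$ the \emph{folded index} $\min(t,2T+1-t)$, and let $t_1$ be the least folded index in $\Gamma$. By independence,
\[
\EE\big(\hat\theta^\top\Xi_\Gamma\hat\phi\big)^2\lesssim t_1^2\,T^2\sigma_0^2\,(C\eta^2)^{|\Gamma|-1}.
\]

\step{Step 3. (Summation).} Let $t_1<\dots<t_q$ be the folded indices of $\Gamma\subset\gamma\cap\gamma'$. Then $y_{t_p}=y'_{t_p}$ for all $p$, and $|\Gamma|\ge q$. At most $3^q$ subsets of $\gamma$ have these folded indices. Lemma~\ref{lem:paths} yields
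\[
\Sigma\lesssim\sigma_0^2T^2\Big(\sum_{t=1}^Tt^{4-d}\Big)\sum_{q\ge1}\Big(C'\eta^2\sum_{t=1}^Tt^{2-d}\Big)^{q-1}.
\]
The innermost sum is $O(\lambda)$ for $d\ge3$ and $O(1/r)$ for $d=2$. So the ratio of the geometric series is $\tO(1/(Nr^{d_*}))$, which is at most $1/2$ by \eqref{eq:cond}. Also $\sum_{t\le T}t^{4-d}\lesssim\lambda+r^{d-5}$. Using $T\lesssim1/r$ and $\sigma_0\le\sigma_1$, we get
\[
\Sigma\lesssim\lambda\sigma_1^2/r^2+\sigma_0^2r^{d-7}=\tO\big(h^2+(Nr^6)^{-1}\big).
\]

\step{Step 4. (Computation).} The product of the $\widehat W_e$ along $\gamma$ equals $\mathcal M_1\circ\dots\circ\mathcal M_T(I)$, where $\mathcal M_t(Z)=\widehat W_{e_t}Z\widehat W_{e_{2T+1-t}}$. The map $\mathcal M_t$ is linear and is determined by $(Y_{t-1},Y_t)$.

For each dyadic block $\cB$, we tabulate the expectation of the composition over $t\in\cB$, multiplied by the indicator that $Y$ leaves $\cB$ at a given value. The expectation is over the variables $\omega_{\cB'}$ with $\cB'\subseteq\cB$. The table is indexed by the entry value of $Y$, its exit value, and the sum of the $\omega$'s of the strictly larger blocks containing $\cB$. Each index has polynomially many values. The table of $\cB$ follows from those of its two halves by averaging over $\omega_\cB$ and summing over the value of $Y$ between the halves. The table of $[T]$ gives $\bar x$. \qed

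\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use Le Cam's method in the following form. Suppose two hypotheses give laws within total variation $0.1$ for the data and some revealed variables. Suppose the revealed variables have the same law under both, determine both candidate matrices, and make them differ by at least $t$ in some entry with probability $0.9$. Then $\cR\gtrsim t$.

Because $B,L>1>m,\kappa$, there is $c_0>0$ such that $\mathcal F$ contains every pair of maps that differ from the identity by at most $c_0$ in supremum norm and in Lipschitz constant.

\step{Step 1. (Parts (i) and (iii)).} Take $\theta=\phi=\mathrm{id}$. Let $U$ be uniform on $\cS$, and let $U'$ be its rotation by an angle $t$ in a fixed plane. The hypotheses are $u_1=U$ and $u_1=U'$, and both agree with the model. Reveal $U$ and all other latent factors. With probability $0.9$, $\max_j|(U-U')^\top v_j|\gtrsim t$.

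The ratings of user $1$ form a Poisson process. For such processes, the squared Hellinger distance is at most the squared $L^2$ distance between the square roots of the intensities. Let $p$ and $p'$ be the two propensities for item $1$. On average, the squared Hellinger distance is then
\[
\lesssim n\,\EE(\sqrt p-\sqrt{p'})^2+kt^2.
\]
For any profile, the first term is at most $n\EE|p-p'|\lesssim kt/r$. If $\sqrt K$ is Lipschitz and $t\le r$, it is $O(kt^2/r^2)$. In (iii) it is $O(kt^2)$, because $1+u^\top v=\|u+v\|^2/2$. Take $t$ to be a small multiple of $r/k$, $r/\sqrt k$ and $k^{-1/2}$, respectively.

\step{Step 2. (The term $(Nr^6)^{-1/2}$).} Reveal all latent factors. Let $\psi(u)=e_1+u^{(1)}u$, and set $\theta_\pm=\mathrm{id}\pm t\psi$ and $\phi_\pm=\mathrm{id}\mp t\psi$. Direct expansion gives
\[
\theta_+(u)^\top\phi_+(v)-\theta_-(u)^\top\phi_-(v)=t\,(v^{(1)}-u^{(1)})\,\|u-v\|^2.
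\]
This is $O(tr^3)$ on observed pairs, so the Kullback--Leibler divergence is $O(t^2Nr^6)$. W.h.p.\ it is at least $t$ for some pair. Take $t$ to be a small multiple of $\min\{1,(Nr^6)^{-1/2}\}$.

\step{Step 3. (The term $h$).} If $h\ge1/10$, then $Nr^2\lesssim1$ and Step 2 suffices. Otherwise let $w=h+C_0n^{-1/D}\le1/2$, for a large constant $C_0$. Reveal all latent factors, keep $\phi=\mathrm{id}$, and compare $\theta=\mathrm{id}$ with
\[
\theta(u)=u+c\,h\,\big(1-\|u-e_1\|/w\big)_+\,\big(e_2-u^{(2)}u\big).
\]
This pair is in $\mathcal F$ for small $c$. The perturbation is orthogonal to $u$, so it changes observed entries by $O(chr)$. The divergence is $O(c^2Nw^Dh^2r^2)=O(c^2)$, by the identity in \eqref{eq:h}. With probability $0.9$, some user is within $w/2$ of $e_1$ and some item is within $0.1$ of $e_2$. Their entry changes by at least $ch/4$. \qed

\section{Proof of Theorem~\ref{thm:cliff}}\label{app:cliff}

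On one hemisphere we multiply the first coordinate of $\theta$ by $e^\nu$ and that of $\phi$ by $e^{-\nu}$. This changes distant entries by a constant. It changes observed entries only near the equator, and only by $O(r^2)$. We hide that change among random local fluctuations.

Set $M=2\lceil6/c\rceil$. Constants $C_M$ may depend on $M$ and change from line to line. Let $\cZ$ be a maximal $r$-separated subset of $\cS$, so that $|\cZ|\lesssim r^{-D}\le n$. Let $\cZ_+=\{z\in\cZ:z^{(1)}>0\}$. Call $z,z'\in\cZ$ \emph{adjacent} if $\delta(z,z')\le6r$.

\subsection{Two priors with the same local moments}

\begin{lemma}\label{lem:match}
For every $b>0$ there are $\nu\in(0,b]$, independent of $n$ and $r$, and random vectors $g^0,g^1\in\RR^{\cZ}$ with the following properties.
\begin{itemize}
\item[(i)] Their entries are at most $C_Mb$ in absolute value. If $|z^{(1)}|>C_Mr$, then $g^0_z=0$ and $g^1_z=\nu\mathbf 1\{z\in\cZ_+\}$.
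\item[(ii)] For each vector, its restrictions to two sets more than $C_Mr$ apart are independent.
\item[(iii)] Every polynomial of degree at most $M$ in the variables $e^{g_z-g_{z'}}$, with $z,z'$ adjacent, has the same mean under $g^0$ and $g^1$.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:match}.} A monomial in (iii) has the form $e^{\langle f,g\rangle}$, where $f$ is a sum of at most $M$ vectors $\mathbf 1_z-\mathbf 1_{z'}$ over adjacent pairs. The shift $\nu\mathbf 1_{\cZ_+}$ multiplies it by $\exp(\nu\sum_{z\in\cZ_+}f_z)$. We first write this exponent as a sum of local terms.

For any integer vector $f$, join two points of its support if they are within $6Mr$ of each other. Call the connected components \emph{clusters}. Fix an order on $\cZ$. If $y$ is the first point of a cluster, let $\pi_y(f)$ be the sum of $f$ over the part of that cluster in $\cZ_+$. Otherwise let $\pi_y(f)=0$. Let $\cZ_y$ be the set of points of $\cZ$ within $12M^2r$ of $y$. Let $\mathcal W$ be the set of $y$ for which $\cZ_y$ meets both $\cZ_+$ and its complement.

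Now let $f$ come from a monomial. Its adjacent pairs form a graph. Each component of this graph has diameter at most $6Mr$, and $f$ sums to zero on it. The support points of one component thus lie in a single cluster, so $f$ sums to zero on every cluster. A cluster has at most $2M$ points, so the cluster of $y$ lies in $\cZ_y$. It follows that $\pi_y(f)=\pi_y(f|_{\cZ_y})$, and that this is zero for $y\notin\mathcal W$. Hence
\begin{equation}\label{eq:local}
\sum_{z\in\cZ_+}f_z=\sum_{y\in\mathcal W}\pi_y(f|_{\cZ_y}).
\end{equation}

For $y\in\mathcal W$, let $\zeta^1_y$ be uniform on the cube $[-b,b]^{\cZ_y}$. We construct $\zeta^0_y$ on the same cube with
\begin{equation}\label{eq:tilt}
\EE e^{\langle f,\zeta_y^0\rangle}=e^{\nu\pi_y(f)}\,\EE e^{\langle f,\zeta_y^1\rangle}\qquad\text{for all }f\in\mathbb Z^{\cZ_y}\text{ with }\|f\|_1\le2M.
\end{equation}
Give it the density $1+\sum_fc_fe^{\langle f,\zeta\rangle}$ with respect to the uniform law, where the sum is over these same $f$. Then \eqref{eq:tilt} is a linear system for $(c_f)$ whose right side is $O(\nu)$. Its matrix is the Gram matrix of distinct exponentials, so it is invertible. That matrix depends only on $b$, $M$ and $|\cZ_y|\le C_M$. For a small enough $\nu$, depending only on $b,M,d$, the density is therefore positive. It integrates to one by the equation for $f=0$.

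Take these vectors independent over $y$, extend them by zero, and set
\[
g^0=\sum_{y\in\mathcal W}\zeta^0_y,\qquad g^1=\nu\mathbf 1_{\cZ_+}+\sum_{y\in\mathcal W}\zeta^1_y.
\]
Properties (i) and (ii) are immediate. Multiplying \eqref{eq:tilt} over $y$ and using \eqref{eq:local} gives (iii). \qed

\subsection{The priors cannot be distinguished}

We need the following published bound. A graph is a \emph{dependency graph} for a family of random variables if any two disjoint subfamilies with no edge between them are independent.

\begin{lemma}[{\cite[Chapter 9]{FMN16}}]\label{lem:cum}
Consider $J$ random variables bounded by $a$ in absolute value, with a dependency graph of maximal degree $\Delta$. The $q$-th cumulant of their sum is at most $2^{q-1}q^{q-2}J(\Delta+1)^{q-1}a^q$ in absolute value.
\end{lemma}

\step{Step 1. (The outcome functions).} Let $\chi_z(u)$ be proportional to $(2-\delta(u,z)/r)_+$, normalized so that $\sum_z\chi_z=1$. These functions are $O(1/r)$-Lipschitz. For $g\in\RR^\cZ$, define
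\[
\theta_g(u)=u+u^{(1)}\Big(\sum_z\chi_z(u)e^{g_z}-1\Big)e_1,\qquad\phi_g=\theta_{-g}.
\]
Let $g$ come from Lemma~\ref{lem:match}, with $b$ small. The bracket is at most $C_Mb$. Its gradient is at most $C_Mb/r$, and vanishes unless $|u^{(1)}|\le C_Mr$. The perturbation thus has size and Lipschitz constant at most $C_Mb$. We fix $b$ so small that $(\theta_g,\phi_g)\in\mathcal F$. The outcomes deviate from $u^\top v$ by
\begin{equation}\label{eq:dev}
\theta_g(u)^\top\phi_g(v)-u^\top v=u^{(1)}v^{(1)}\sum_{z,z'}\chi_z(u)\chi_{z'}(v)\big(e^{g_z-g_{z'}}-1\big).
\end{equation}
For an observed pair only adjacent $z,z'$ contribute. The sum then vanishes unless $|u^{(1)}|,|v^{(1)}|\le C_Mr$. So \eqref{eq:dev} is at most $C_Mr^2$ in absolute value on observed pairs.

\step{Step 2. (The likelihood).} Condition on the latent factors and the counts, whose law does not depend on $g$. Group the ratings by the point $z\in\cZ$ closest to the user. Since $nr^D\ge k\ge\lambda^2$, w.h.p.\ each group has $O(nr^D)$ users, each with $O(k)$ ratings.

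Let $\Delta_z(g)$ be the vector of deviations \eqref{eq:dev} in group $z$, divided by $\sigma$. Then
\[
\|\Delta_z(g)\|^2\le C_MNr^{D+4}\le C_Mn^{-c}.
\]
This vector depends only on the coordinates of $g$ within $5r$ of $z$. By \eqref{eq:dev}, it lies in a subspace of dimension $O(1)$ that does not depend on $g$.

Let $\xi_z$ be the vector of ratings in the group, each centered by $u_i^\top v_j$ and divided by $\sigma$. Under either prior, w.h.p.\ the projection of every $\xi_z$ on its subspace has norm at most $\lambda$. Fix such data. Then
\[
\Omega_z(g)=\langle\Delta_z(g),\xi_z\rangle-\tfrac12\|\Delta_z(g)\|^2
\]
satisfies $|\Omega_z(g)|\le n^{-c/3}$ on the support of both priors. Relative to the model $\theta=\phi=\mathrm{id}$, the data have density $\mathcal L_p=\EE\exp(\sum_z\Omega_z(g^p))$ under prior $p\in\{0,1\}$. Here the expectation is over $g^p$ alone.

\step{Step 3. (Comparing cumulants).} By Lemma~\ref{lem:match}(ii), the variables $\Omega_z(g^p)$ have a dependency graph of degree at most $C_M$. By Lemma~\ref{lem:cum}, the cumulants of their sum satisfy
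\[
|\mathrm{cum}_q|/q!\le|\cZ|\,(C_Mn^{-c/3})^q.
\]
The series $\sum_q\mathrm{cum}_q\,t^q/q!$ therefore converges for $|t|\le2$. Its exponential is the moment generating function, by the identity theorem. So the series equals $\log\mathcal L_p$ at $t=1$.

The sum $\sum_z\Omega_z$ is a quadratic polynomial in the variables of Lemma~\ref{lem:match}(iii). Hence its first $M/2$ cumulants agree under the two priors, and
\[
|\log\mathcal L_0-\log\mathcal L_1|\le2|\cZ|\sum_{q>M/2}(C_Mn^{-c/3})^q\le C_M/n.
\]
The two laws of the data, with the latent factors included, are thus at total variation distance $o(1)$.

\step{Step 4. (Conclusion).} W.h.p.\ a constant fraction of the pairs have $u_i^{(1)}\ge1/2$ and $v_j^{(1)}\le-1/2$. On these pairs, \eqref{eq:dev} is $0$ under the first prior and $u_i^{(1)}v_j^{(1)}(e^\nu-1)\le-\nu/4$ under the second. An estimator whose expected root mean squared error is a small enough multiple of $\nu$ would distinguish the priors, contradicting Step 3. The entry-wise error is at least the root mean squared error, so the theorem follows. \qed

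\end{document}
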